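\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\crp}{\texttt{CRP}}
\newcommand{\vc}{\texttt{VC}}
\newcommand{\W}{\mathcal W}

\title{A Short Hardness Proof for Optimal Clutter Removal with Handles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile robot must carry every object out of a room, one at a time, while
traveling as little as possible. Tang and Yu proved that, for objects lifted
by handles, finding the best removal order is NP-hard even when the objects do
not overlap and the room has a single exit. We give a short proof by a direct
reduction from vertex cover, using one rectangle per vertex and one per edge.
We model the robot as a disc with an arm of fixed reach that needs an
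unobstructed line to a handle. The proof gives strong NP-hardness for every
fixed number of exits, already for disjoint axis-parallel rectangles with two
handles each in a rectangular room without static obstacles.
\end{abstract}

\section{Introduction}

In the clutter removal problem (\crp) of Tang and Yu~\cite{TY}, a mobile robot
repeatedly enters a room, picks up an object, and carries it to an exit. Each
removal may expose other objects or shorten later trips, so the total travel
depends on the removal order. The main theorem of~\cite{TY} states that
optimizing this order is NP-hard, with one, two, or three exits, even in the
\emph{planar} setting where no two objects overlap. It concerns an
omnidirectional robot that can lift large objects by designated
\emph{handles}. This paper gives a simpler proof of that theorem.

The original proof reduces from monotone planar 3-SAT~\cite{dBK}. One
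construction settles two and three exits. The single-exit case takes a second
construction, which classifies the ways clauses nest in the planar embedding,
uses a different variable gadget for each pattern, and finally folds the whole
layout. Tang, Han, and Yu~\cite{THY} deduce hardness for several robots by
taking copies of that construction. We know of no other proof of the theorem.

Several neighboring problems are also intractable, including motion planning
among movable obstacles~\cite{Wil}, minimum constraint
removal~\cite{EL,EGKY}, and minimum obstacle displacement~\cite{TFMRB}. In
these problems a plan chooses which obstacles to move, whereas in \crp{} all
objects must go. Closer to our argument is the reduction of Han et
al.~\cite{Han} from feedback vertex set to tabletop rearrangement, where the
cost counts the objects that need extra handling to break cyclic dependencies.
We use the same kind of accounting. From~\cite{TY} we borrow three devices:
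objects that cover the handles of others, gaps too narrow for the robot, and
one large length that dominates the cost.

Our contribution is an arrangement that encodes an arbitrary graph without
drawing it in the plane. The edges become long parallel planks, which together
form a wall. The vertices become small blocks behind the wall, and a plank can
be lifted only after the block of one of its endpoints is gone. Every trip is
long until the last plank is lifted, and the later trips are short. An optimal
plan therefore removes as few blocks as possible before the last plank, and
these blocks form a minimum vertex cover. The edges affect only the positions
of the handles, so no embedding, connectors, case distinction, or folding is
needed.

Section~\ref{sec:problem} specifies the model, Section~\ref{sec:hardness}
contains the whole proof, and Section~\ref{sec:conclusion} discusses its
scope.

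\section{The Clutter Removal Problem}\label{sec:problem}

An instance consists of a polygonal workspace $\W\subset\mathbb R^2$, one or
more \emph{exits}, which are segments of $\partial\W$, and polygonal objects
in $\W$. The rest of $\partial\W$ is wall. Each object has finitely many
marked boundary points, its \emph{handles}. The instance is \emph{planar} if
the objects do not overlap. Static obstacles are allowed, but we will not use
any.

The robot's base is a disc of radius $r$ that moves in any direction. It may
touch, but not overlap, the walls and the objects on the floor. We take the
reach of its arm as the unit of length: the robot can grasp a handle if the
segment from its center to the handle has length at most $1$ and passes
through no wall or object. Throughout, $r$ is any fixed rational number with
$0<r\le 1$. The case $r=1$ describes a robot that grasps by contact.

The robot starts at a given point of an exit and holds one object at a time. A
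grasped object is lifted clear of the others, and it is removed when the
robot's center reaches an exit. The robot may also move between exits along
the outside of $\partial\W$. A \emph{plan} removes all objects, and its
\emph{cost} is the distance traveled by the center. Equal grasping times would
add the same constant to every plan, so we omit them. \emph{Optimal clutter
removal} asks for the removal order of a cheapest plan. Its decision version
asks whether some plan costs at most a given bound $K$.

These rules make precise the verbal description in~\cite{TY}. There, too,
objects are lifted over one another, the robot has positive size, and the side
from which a handle is approached matters.

\section{Hardness of Optimal Clutter Removal}\label{sec:hardness}

We treat a single exit first. The case of more exits follows immediately.

\subsection{Vertex Cover}

An instance of vertex cover (\vc) is a graph $G$ with vertices $1,\dots,n$ and
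edges $e_1,\dots,e_m$, together with an integer $k$. The question is whether
some set of at most $k$ vertices contains an endpoint of every edge. This
problem is NP-complete~\cite{Karp}, which is the only outside result we use.
We may assume that $m\ge1$ and $0\le k\le n$. Put
\[
d=6n+13,\qquad L=2(n+m)d,\qquad x_v=3v-1,\qquad y_j=\frac{jr}{m}.
\]
Here $L$ is the dominating length, and $d$ will bound the remaining travel on
a one-way trip. Fig.~\ref{fig:reduction} shows the construction.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.52cm,y=0.52cm]
\draw[thick] (0,0)--(0,5)--(24,5)--(24,-3)--(0,-3);
\draw[red,very thick,dotted] (0,-3)--(0,0);
\node[left] at (0,-1.5) {exit};
\foreach \v in {1,...,4}{
  \filldraw[fill=green!25] (3*\v-2,2) rectangle (3*\v,3.4);
  \node at (3*\v-1,2.7) {\small $B_{\v}$};
  \fill[red] (3*\v-1,2) circle (2pt);
  \fill[red] (3*\v-1,3.4) circle (2pt);}
\foreach \p/\a/\b in {1/1/2,2/2/3,3/2/4}{
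  \filldraw[fill=blue!20] (0,0.45*\p-0.22) rectangle (20,0.45*\p);
  \node[left] at (0,0.45*\p-0.11) {\tiny $P_{\p}$};
  \fill[red] (3*\a-1,0.45*\p) circle (2pt);
  \fill[red] (3*\b-1,0.45*\p) circle (2pt);}
\draw[dashed,->] (0,-1.5)--(21,-1.5)--(21,4.2)--(5,4.2);
\draw[<->] (12,2.2)--node[above]{$L$}(20,2.2);
\end{tikzpicture}
\caption{The instance for $e_1=\{1,2\}$, $e_2=\{2,3\}$, $e_3=\{2,4\}$, shown
schematically. Dots are handles, and the dashed path is the long route to
$B_2$. Once $B_2,P_3,P_2,P_1$ are removed, the other blocks are a short trip
from the exit.}
\label{fig:reduction}
\end{figure}

\subsection{The Vertex and Edge Gadgets}

Each gadget is one rectangle with two handles. Vertex $v$ becomes the
\emph{block}
\[
B_v=[x_v-1,\;x_v+1]\times[2r,\;3],
\]
with a lower handle $(x_v,2r)$ and an upper handle $(x_v,3)$. Edge
$e_j=\{u,v\}$ becomes the \emph{plank}
\[
P_j=[0,\;L+3n]\times\Bigl[y_j-\frac{r}{2m},\;y_j\Bigr],
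\]
with handles $(x_u,y_j)$ and $(x_v,y_j)$ on its upper side. The $n+m$
rectangles are pairwise disjoint, and all planks lie in the strip $0<y\le r$.
In particular, the gap between any plank and any block is too narrow for the
robot, even after the planks in between are gone.

\begin{lemma}\label{lem:grasp}
Suppose the robot, centered at $(x,y)$, grasps a handle with abscissa $x_v$
while some plank, possibly the grasped one, is on the floor. Then $x\le 3n$
and $y>r$. If the grasped object is a plank, then $B_v$ has already been
removed.
\end{lemma}

\begin{proof}
The reach gives $|x-x_v|\le1$, so $1\le x\le3n$. Let $P_j$ be the grasped
object if that is a plank, and any plank on the floor otherwise. The handle
has height at least $y_j$ and the arm cannot pass through $P_j$, so the base
lies above $P_j$. Hence $y\ge y_j+r>r$.

If $P_j$ is the grasped object, then also $y\le y_j+1\le2$. A disc of radius
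$r$ whose center satisfies $|x-x_v|\le1$ and $r<y\le2$ overlaps $B_v$, so
$B_v$ must be gone.
\end{proof}

\subsection{Reducing \vc{} to Optimal Clutter Removal}

Place the blocks and planks in the room $\W=[0,3L]\times[-8,8]$. The only exit
is $\{0\}\times[-8,0]$, the lower half of the left side, and the robot starts
at $s=(0,-4)$. Every plank abuts the left wall just above the exit. The first
part of the next lemma, applied to the set of all vertices, shows that the
instance is feasible.

\begin{lemma}\label{lem:cost}
\emph{(i)} Every vertex cover $C$ of $G$ gives a plan of cost at most
$4(m+|C|)L+L$.

\emph{(ii)} In every plan, the vertices whose blocks are removed before the
last plank form a vertex cover $C$, and the plan costs at least
$4(m+|C|)L-2L$.
\end{lemma}

\begin{proof}
(i) Let $R=L+3n+1$. For a vertex $v$, the \emph{long route}
\[
s\to(R,-4)\to(R,4)\to(x_v,4)
\]
stays at distance at least $1\ge r$ from all objects and walls. The robot
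fetches the objects in three phases, always returning to $s$ the way it came.
\begin{enumerate}
\item For each $v\in C$, it takes the long route and grasps $B_v$ by the upper
handle.
\item For $j=m,\dots,1$, it chooses $v\in e_j\cap C$, takes the long route,
descends to $(x_v,y_j+1)$, and grasps $P_j$. Nothing obstructs the descent or
the grasp, since $B_v$ and $P_{j+1},\dots,P_m$ are gone and the other blocks
are at distance at least $2$ from the line $x=x_v$.
\item No plank is now left. For each $v\notin C$, it follows
$s\to(x_v,-4)\to(x_v,r)$ and grasps $B_v$ by the lower handle.
\end{enumerate}
A one-way trip has length at most $2R+8+3=2L+d$ in the first two phases, and
at most $3n+5\le d$ in the third. The total is therefore at most
\[
4(m+|C|)L+2(n+m)d=4(m+|C|)L+L.
\]

(ii) By Lemma~\ref{lem:grasp}, each plank is removed after the block of one of
its endpoints. Thus $C$ is a vertex cover.

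Let $P_j$ be the last plank removed. It is the $t$-th object removed, where
$t=m+|C|$. Each removal includes two \emph{legs} inside $\W$: from the last
visit to the exit until the grasp, and from the grasp back to the exit. During
the first $2t-1$ legs, $P_j$ is on the floor. By Lemma~\ref{lem:grasp}, each of
these legs joins a point with $x=0$ and $y\le0$ to a point with $x\le3n$ and
$y>r$, so it meets the line $y=y_j$. The plank occupies this line from the
left wall to $x=L+3n$, so the leg meets it at some $x>L+3n$. Both ends of the
leg have $x\le3n$, so its length is at least $2L$. The plan therefore costs at
least $(2t-1)\cdot2L=4tL-2L$.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, planar optimal clutter removal with
a single exit is strongly NP-hard, and so is its decision version. This holds
even for feasible instances in which the room is a rectangle without static
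obstacles and the objects are disjoint axis-parallel rectangles with two
handles each.
\end{theorem}

\begin{proof}
Let $K=4(m+k)L+L$. If $G$ has a vertex cover of size at most $k$, then
Lemma~\ref{lem:cost}(i) gives a plan of cost at most $K$. Conversely, given a
plan of cost at most $K$, Lemma~\ref{lem:cost}(ii) gives a vertex cover $C$
with $4(m+|C|)L-2L\le K$. Then $|C|\le k+3/4$, so $|C|\le k$.

The set $C$ can be read off from the removal order alone. Taking $k$ to be the
minimum size of a vertex cover shows that every optimal removal order yields a
minimum vertex cover. Finally, the instance is computable in polynomial time,
and all numerators and denominators in it, including $K$, are bounded by a
polynomial in $n+m$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main} also holds with exactly $q$ exits, for every fixed
$q\ge2$.
\end{corollary}

\begin{proof}
Let $M=5(n+m)L$, which exceeds both $K$ and the cost of every plan in
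Lemma~\ref{lem:cost}(i). Extend the room to $[0,M+10q]\times[-8,8]$ and add
$q-1$ exits to the part of the bottom wall with $x>M$.
Lemma~\ref{lem:cost}(i) is unaffected. A plan of cost at most $M$ never
reaches a new exit, so the proof of Lemma~\ref{lem:cost}(ii) applies to it
unchanged. The proof of Theorem~\ref{thm:main} involves only such plans.
\end{proof}

\noindent\textbf{Remark.} Tang and Yu arrange for long objects to be held at
one end so that they fit through an exit. Our instance needs no adjustment for
this, since each plank is held within $3n$ of its left end. In fact, the plan
of Lemma~\ref{lem:cost}(i) can be executed by translation alone. The load
stays within vertical distance $4$ of the robot's center and never extends
beyond $x=R+L+3n\le3L$. It crosses the line $x=0$ only while the robot moves
along $y=-4$, and hence only through the exit.

\section{Conclusion and Discussion}\label{sec:conclusion}

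One arrangement of $n+m$ rectangles proves the hardness theorem of Tang and Yu
for one, two, three, or any other fixed number of exits, in the handle model
of Section~\ref{sec:problem}. The difficulty comes from a single conflict: the
blocks are cheap to fetch only after the planks are gone, while the planks can
be lifted only after enough blocks are gone.

Like the constructions in~\cite{TY}, ours relies on prescribed handles, long
thin objects, and gaps that the robot cannot enter. It does not settle the
complexity for objects of bounded aspect ratio, or for an arm that can reach
over objects. We also make no claim of membership in NP for exact Euclidean
path lengths; the membership observation in~\cite{TY} concerns a combinatorial
version with the motion planning left out.

\end{document}
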